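\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}{\boldsymbol{p}}
\newcommand{\iq}{\boldsymbol{q}}
\newcommand{\Sunb}{\Sigma_{unb}}
\newcommand{\Sker}{\Sigma_{ker}}
\newcommand{\Sstr}{\Sigma_{str}}
\newcommand{\Sae}{\Sigma^{AE}}
\newcommand{\Saeunb}{\Sigma^{AE}_{unb}}
\newcommand{\Saeker}{\Sigma^{AE}_{ker}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\pagestyle{headings}

\title{On the gap between the kernel and the unbounded directions of linear interval parametric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Kernel and unbounded directions of parametric systems}
\institute{}
\maketitle

\begin{abstract}
We study the rays contained in the solution set of a system of $m$ linear equations that depends affinely on $K$ interval parameters. Hlad\'{\i}k proved that their directions lie in the kernel of the system, and stated that for a solvable system they fill the interior of the kernel. The second statement is false in general. We replace the two inclusions by an exact characterization through chains of at most $\min\{m,K\}+1$ realizations, and this bound is sharp. We also determine all pairs of sets that occur as the unbounded directions and the kernel of a solvable system, and we prove that testing a direction is $\exists\R$-complete. If the constant term of the matrix is generic, then the two sets have the same interior for every right-hand side. If, in addition, all parameters enter with rank at most one, or the right-hand side contains an independent interval vector with positive radii, then they have the same nonzero elements. The characterization and the generic equality of interiors extend to AE solutions.
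\end{abstract}

\section{Introduction}

When the data of a linear system are known only up to intervals, the usual task is to enclose all possible solutions; see the monograph~\cite{Ska2018}. A bounded enclosure need not exist, and then one would like to know in which directions the solutions escape. For a solvable real system the answer is the null space of the matrix. This paper determines how much of that answer survives when the coefficients are uncertain and mutually dependent.

\subsubsection*{Intervals and parametric systems.}
An interval vector is a box $\ip=\{p\in\R^K;\,\underline{p}\le p\le\overline{p}\}$, where $\underline{p}_k=\overline{p}_k$ is allowed. Given $A^{(0)},\dots,A^{(K)}\in\R^{m\times n}$ and $b^{(0)},\dots,b^{(K)}\in\R^m$, we consider the family
\begin{align}\label{sys}
A(p)x=b(p),\quad p\in\ip,
\end{align}
where
$$
A(p)=A^{(0)}+\sum_{k=1}^K p_kA^{(k)},\quad b(p)=b^{(0)}+\sum_{k=1}^K p_kb^{(k)}.
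$$
This is the model of~\cite{Hla2020}, in which the constant terms would belong to a parameter fixed at~$1$. Its \emph{(united) solution set} is
$$
\Sigma=\{x\in\R^n;\,\exists p\in\ip: A(p)x=b(p)\}.
$$
A property holds for \emph{generic} $A^{(0)}$ if, with $\ip$ and $A^{(1)},\dots,A^{(K)}$ fixed, it holds for all $A^{(0)}$ outside the zero set of a nonzero polynomial.

\subsubsection*{Unbounded directions.}
Following Hlad\'{\i}k~\cite{Hla2020}, we compare the set of \emph{unbounded directions} with the \emph{kernel},
\begin{align*}
\Sunb&=\{y\in\R^n;\,\exists x\ \forall\alpha\ge0: x+\alpha y\in\Sigma\},\\
\Sker&=\{y\in\R^n;\,\exists p\in\ip: A(p)y=0\}.
\end{align*}
For tolerable solutions, the corresponding sets were studied by Sharaya~\cite{Sha2005} and Popova~\cite{Pop2015}. For square systems, boundedness of $\Sigma$ was related to regularity of the matrix by Jansson~\cite{Jan1997} in the ordinary interval case and by Popova~\cite{Pop2021} in the parametric case. The only general comparison we know is~\cite[Theorems~2 and~3]{Hla2020}, which asserts for $\Sigma\ne\emptyset$ that
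\begin{align}\label{sandwich}
\inter\Sker\subseteq\Sunb\subseteq\Sker.
\end{align}
The right inclusion is correct, but the left one is not.

\begin{example}\label{exCounter}
For the equation $px=1$, $p\in[0,1]$, we have $\Sigma=[1,\infty)$, $\Sunb=[0,\infty)$ and $\Sker=\R$.
\end{example}

The example also contradicts the AE version~\cite[Theorem~6]{Hla2020} and the equality $\Sunb=\Sker$ stated for two special classes in~\cite[Propositions~1 and~2]{Hla2020}. We give valid replacements for all of these statements.

Our main result, Theorem~\ref{thmChain}, replaces the bounds~\eqref{sandwich} by a necessary and sufficient condition valid for every system. Theorem~\ref{thmInt} proves the left inclusion of~\eqref{sandwich} for generic $A^{(0)}$, even without assuming solvability. Theorem~\ref{thmPairs} shows that, without further hypotheses, the two sets satisfy no relation other than the right inclusion. Theorem~\ref{thmEq} gives generic equality in two broad classes, in response to the closing question of~\cite{Hla2020} about further classes with this property.

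\subsubsection*{Road map.}
Section~\ref{sGen} treats arbitrary systems~\eqref{sys}. Section~\ref{sSpec} gives simpler descriptions under structural assumptions. Section~\ref{sAE} deals with $\forall\exists$-quantified parameters.

\section{General results}\label{sGen}

We use the following facts on semialgebraic sets~\cite[Chapter~2]{BCR1998}. A set defined by a first-order formula over the reals is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A closed semialgebraic set is a finite union of sets, each given by finitely many nonstrict polynomial inequalities (the finiteness theorem). Finally, $\dim(\cl R\setminus R)<n$ for every semialgebraic $R\subseteq\R^n$.

Put $Z(y)=\{A(p)y;\,p\in\ip\}$, so that $y\in\Sker$ means $0\in Z(y)$. A \emph{chain of length $d\ge0$} for a pair $(x,y)$ consists of $p^0,\dots,p^d\in\ip$ and $\lambda_1,\dots,\lambda_d>0$ such that
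\begin{subequations}\label{chain}
\begin{align}
A(p^0)x&=b(p^0),\label{chainA}\\
A(p^j)x+\lambda_jA(p^{j-1})y&=b(p^j),\quad j=1,\dots,d,\label{chainB}\\
A(p^d)y&=0.\label{chainC}
\end{align}
\end{subequations}
The first equation says that $x\in\Sigma$, and the last one that $y\in\Sker$. The equations in between are the link missing from~\eqref{sandwich}.

\begin{theorem}\label{thmChain}
We have $y\in\Sunb$ if and only if $(x,y)$ has a chain for some $x\in\R^n$. The point and the chain can be chosen so that $d\le\dim Z(y)\le\min\{m,K\}$. In particular, $\Sunb\subseteq\Sker$.
\end{theorem}

The theorem is immediate from the next lemma. Equations~\eqref{chain} resemble those for polynomial null vectors of a singular pencil~\cite[Chapter~XII]{Gan1959}, and fixing one basis for all large values of a parameter is the idea of Jeroslow's asymptotic linear programming~\cite{Jer1973}. The additional point here is that moving $x$ along the ray turns every coefficient of the null vector into an admissible realization.

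\begin{lemma}\label{lemChain}
\begin{enumerate}
\item[(i)] If $(x,y)$ has a chain, then $x+\alpha y\in\Sigma$ for all $\alpha\ge0$.
\item[(ii)] If $x+\alpha y\in\Sigma$ for arbitrarily large $\alpha$, then for every sufficiently large $\beta$ the pair $(x+\beta y,y)$ has a chain of length at most $\dim Z(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the affine maps $M(p)=A(p)y$ and $N(p)=A(p)x-b(p)$. For positive numbers $\mu_0,\dots,\mu_d$ with $\lambda_j=\mu_{j-1}/\mu_j$, comparison of coefficients shows that~\eqref{chain} is equivalent to the polynomial identity
\begin{align}\label{ident}
\sum_{j=0}^d\mu_j\alpha^j\big(N(p^j)+\alpha M(p^j)\big)=0.
\end{align}

(i) For $\alpha\ge0$, the convex combination
\begin{align}\label{palpha}
p(\alpha)=\Big(\sum_{j=0}^d\mu_j\alpha^j\Big)^{-1}\sum_{j=0}^d\mu_j\alpha^jp^j
\end{align}
lies in $\ip$. By~\eqref{ident}, it satisfies $N(p(\alpha))+\alpha M(p(\alpha))=0$. Thus $x+\alpha y\in\Sigma$.

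(ii) Let $v_1,\dots,v_s$ be the vertices of $\ip$. If $x+\alpha y\in\Sigma$, then $0$ lies in the convex hull of the vectors $N(v_i)+\alpha M(v_i)$. Choose an inclusion-minimal set of indices whose vectors have this property. One and the same set $I$ is chosen for all $\alpha$ in a set $T$ that is unbounded from above. Let $L(\alpha)$ be the matrix with columns $N(v_i)+\alpha M(v_i)$, $i\in I$.

For $\alpha\in T$, minimality gives a positive null vector of $L(\alpha)$. This vector spans the null space. Otherwise we could subtract a multiple of another null vector and get a nonzero nonnegative null vector with smaller support. Hence $L(\alpha)$ has rank $|I|-1$ on $T$, and all minors of order $|I|$ vanish identically.

Take $|I|-1$ rows that are independent at some point of $T$, and let $c(\alpha)$ be the vector of their signed maximal minors; put $c=1$ if $|I|=1$. Then $c$ is a nonzero polynomial vector and $L(\alpha)c(\alpha)=0$ identically. The coefficient of $\alpha^j$ in a minor is a sum of determinants with $j$ columns taken from the vectors $M(v_i)$. So the degree $d$ of $c$ is at most the dimension of the linear span of $Z(y)$.

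For large $\alpha\in T$, the vector $c(\alpha)$ is a nonzero multiple of a positive vector. Therefore all entries $c_i$ are nonzero polynomials and their leading coefficients have the same sign, say positive. For every sufficiently large $\beta$, the derivatives of $c_i$ at $\beta$ of orders $0,\dots,\deg c_i$ are positive. Taylor's formula then gives
$$
c(\beta+\alpha)=\sum_{j=0}^d\alpha^jc^j,\qquad c^j\ge0,\ \ c^j\ne0.
$$
Put $\mu_j=\sum_{i\in I}c^j_i>0$ and $p^j=\mu_j^{-1}\sum_{i\in I}c^j_iv_i\in\ip$. The identity $L(\beta+\alpha)c(\beta+\alpha)=0$ is exactly~\eqref{ident} with $N+\beta M$ in place of $N$. We thus have a chain for $(x+\beta y,y)$. By~\eqref{chainC}, $0\in Z(y)$, so the span of $Z(y)$ has dimension $\dim Z(y)$. \qed
\end{proof}

The bound on the length cannot be lowered, even for a single unknown.

\begin{example}
Consider the $m=K$ equations $p_kx=1-kp_k$ with $p_k\in[0,1]$, $k=1,\dots,K$. Here $\Sigma=[0,\infty)$, so $1\in\Sunb$. A chain for $(x,1)$ yields a function~\eqref{palpha}, which must satisfy $p_k(\alpha)=1/(x+\alpha+k)$. Its denominator therefore has $K$ distinct roots, whence $d\ge K$.
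\end{example}

We turn to the left inclusion of~\eqref{sandwich}. Define the \emph{strict kernel} by
$$
\Sstr=\{y\in\R^n;\,0\in\inter Z(y)\}.
$$
The proof of~\cite[Theorem~3]{Hla2020} identifies $\inter\Sker$ with this set, and that is the step which fails in Example~\ref{exCounter}. The rest of that proof gives, in essence, the following lemma.

\begin{lemma}\label{lemStr}
The set $\Sstr$ is open. If $y\in\Sstr$, then $\alpha y\in\Sigma$ for all sufficiently large $\alpha$.
\end{lemma}

\begin{proof}
The function $\varphi(y,t)=\min_{\|w\|=1}\max_{p\in\ip}w^T(A(p)y-tb(p))$ is continuous. By separation, $y\in\Sstr$ is equivalent to $\varphi(y,0)>0$. Likewise, $\alpha y\in\Sigma$ is equivalent to $\varphi(y,1/\alpha)\ge0$ for $\alpha>0$. Both claims follow. \qed
\end{proof}

For generic data, the missing step can be supplied. The argument is of the Baire category type used for generic continuity of set-valued maps, cf.~\cite{DanPan2011}.

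\begin{theorem}\label{thmInt}
For generic $A^{(0)}$ we have $(\inter\Sker)\setminus\{0\}=\Sstr$, and
$$
\inter\Sunb=\inter\Sker
$$
holds simultaneously for all right-hand sides $b^{(0)},\dots,b^{(K)}$.
\end{theorem}

\begin{proof}
We always have $\Sstr\subseteq(\inter\Sker)\setminus\{0\}$. Let $E$ be the semialgebraic set of those $A^{(0)}$ for which this inclusion is proper. For an open ball $B\subseteq\R^n$ with rational center and radius, put $F_B=\{A^{(0)};\,B\subseteq\Sker\}$. This set is closed because $\ip$ is compact.

Let $A^{(0)}\in E$, and take a nonzero $y\in(\inter\Sker)\setminus\Sstr$. Choose $B$ with $y\in B\subseteq\Sker$, so that $A^{(0)}\in F_B$. If $A^{(0)}$ were interior to $F_B$, then $0\in Z(y)+Hy$ for all small matrices $H$. Since $y\ne0$, the vectors $Hy$ fill a neighborhood of $0$, and we would get $y\in\Sstr$. Hence $E$ is covered by the boundaries of the countably many closed sets $F_B$. By Baire's theorem, $E$ has empty interior, so it lies in the zero set of a nonzero polynomial.

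For $A^{(0)}\notin E$, Lemma~\ref{lemStr} gives $(\inter\Sker)\setminus\{0\}\subseteq\Sunb$. If $0\in\inter\Sker$, then this set is nonempty, so $\Sigma\ne\emptyset$ and $0\in\Sunb$ as well. Thus $\inter\Sker\subseteq\Sunb\subseteq\Sker$, and we take interiors. \qed
\end{proof}

To reach the boundary of the kernel, we use an explicit condition. Put $J(p)=\{k;\,\underline{p}_k<p_k<\overline{p}_k\}$. We call the parametric matrix \emph{nondegenerate} if, whenever $p\in\ip$, $y\ne0$ and $A(p)y=0$, the columns of $A(p)$ together with the vectors $A^{(k)}y$, $k\in J(p)$, span $\R^m$.

\begin{theorem}\label{thmAsym}
The parametric matrix is nondegenerate for generic $A^{(0)}$. If it is nondegenerate, then for every right-hand side and every nonzero $y\in\Sker$ there is $x\in\R^n$ such that
$$
\dist(x+\alpha y,\Sigma)=O(1/\alpha)\quad\text{as }\alpha\to\infty.
$$
In this case, $\Sigma$ is bounded (possibly empty) if and only if $\Sker=\{0\}$.
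\end{theorem}

\begin{proof}
Let $F$ be the relative interior of a face of $\ip$. The map $(y,p,A^{(0)})\mapsto A(p)y$ is a submersion on $(\R^n\setminus\{0\})\times F\times\R^{m\times n}$, since its derivative in $A^{(0)}$ is onto. By the parametric transversality theorem~\cite[Section~2.3]{GuiPol1974}, for almost every $A^{(0)}$ the point $0$ is a regular value of the map $(y,p)\mapsto A(p)y$. This is the required spanning condition for $p\in F$. There are finitely many faces and the exceptional set is semialgebraic, so the first claim follows.

Now let $A(p)y=0$ with $y\ne0$ and $p\in F$. Consider the equation $A(p')z-tb(p')=0$ in $(z,p',t)\in\R^n\times F\times\R$. Its derivative in $(z,p')$ at $(y,p,0)$ is onto. The implicit function theorem gives smooth solutions $z(t)$, $p'(t)$ for small $t$, with $z(0)=y$. Hence $\Sigma$ contains the points
$$
\alpha z(1/\alpha)=\alpha y+\dot z(0)+O(1/\alpha),
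$$
and we take $x=\dot z(0)$. In particular, $\Sigma$ is unbounded. Conversely, if $x^i\in\Sigma$ and $\|x^i\|\to\infty$, then every cluster point of $x^i/\|x^i\|$ lies in $\Sker$ by compactness of $\ip$. \qed
\end{proof}

Without genericity, the gap between the two sets is arbitrary. By a \emph{cone} we mean a nonempty set closed under multiplication by nonnegative numbers; it need not be convex.

\begin{theorem}\label{thmPairs}
Let $U,C\subseteq\R^n$. There is a system~\eqref{sys} in $n$ unknowns with $\Sigma\ne\emptyset$, $\Sunb=U$ and $\Sker=C$ if and only if $U$ and $C$ are semialgebraic cones, $C$ is closed, $C=-C$ and $U\subseteq C$. Unless $(U,C)=(\{0\},\R^n)$, the system can be chosen with a constant right-hand side.
\end{theorem}

Alefeld, Kreinovich and Mayer~\cite{AKM1998} obtained semialgebraic sets as \emph{projections} of solution sets of systems with dependent coefficients. Like them, we express polynomials through bilinear equations, and we form unions by convex weights as in disjunctive programming~\cite{Bal1979}. Here, however, no auxiliary unknowns are allowed, and the rays and the kernel have to be prescribed together.

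Let $S$ be the unit sphere of the maximum norm. A \emph{piece} is a triple $(\ell,B,h)$, where $\ell$ is one of the linear forms $\pm z_i$, $h$ is a polynomial, and
$$
B=\{z\in\R^n;\,\ell(z)=1,\ g(z)\ge0\ \forall g\in G\}\subseteq S
$$
for a finite set $G$ of polynomials. The piece is \emph{active} at $x$ if $\ell(x)\ne0$ and $x/\ell(x)\in B$. Its \emph{value} at $x$ is then $\ell(x)h(x/\ell(x))$.

\begin{lemma}\label{lemPieces}
Let finitely many pieces $(\ell_j,B_j,h_j)$ be given, and let $V(x)$ be the convex hull of the values of those active at $x$. There is a system~\eqref{sys} with a constant right-hand side such that
$$
\Sigma=\{x;\,1\in V(x)\},\qquad \Sker=\{0\}\cup\{y;\,0\in V(y)\}.
$$
\end{lemma}

\begin{proof}
Let $G_j$ be the set of polynomials describing $B_j$. Let $D$ bound the degrees of all $h_j$ and all $g\in G_j$, and let $\rho$ bound all $|g|$ on $S$. We introduce parameters $p_{j,0}\in[0,1]$, $p_{j,\gamma}\in[-1,1]$ for multi-indices $\gamma$ with $1\le|\gamma|\le D+1$, and $s_{j,g}\in[0,\rho]$ for $g\in G_j$. For a polynomial $f=\sum_\gamma f_\gamma z^\gamma$ of degree at most $D$, put $L_j(f)=\sum_\gamma f_\gamma p_{j,\gamma}$. The system is
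\begin{subequations}
\begin{align}
p_{j,\gamma+e_i}\ell_j(x)-p_{j,\gamma}x_i&=0\qquad\forall j,\ \forall i,\ |\gamma|\le D,\label{ga}\\
\big(L_j(g)-s_{j,g}\big)x&=0\qquad\forall j,\ \forall g\in G_j,\label{gb}\\
\big(\textstyle\sum_jp_{j,0}-1\big)x&=0,\label{gc}\\
\textstyle\sum_jL_j(h_j)\ell_j(x)&=1.\label{gd}
\end{align}
\end{subequations}
It has the form~\eqref{sys}, and $x=0$ is not a solution. Fix $x\ne0$. It suffices to show that, as the parameters range over the solutions of~\eqref{ga}--\eqref{gc}, the left-hand side of~\eqref{gd} ranges over $V(x)$.

If $\ell_j(x)=0$, then~\eqref{ga} forces $p_{j,\gamma}=0$ for $|\gamma|\le D$. Otherwise put $z_j=x/\ell_j(x)$. Then~\eqref{ga} gives $p_{j,\gamma}=p_{j,0}z_j^\gamma$, and so $L_j(f)=p_{j,0}f(z_j)$. Thus an index with $p_{j,0}=0$ contributes nothing to~\eqref{gd}. If $p_{j,0}>0$, then~\eqref{gb} gives $z_j\in B_j$, so the piece is active and contributes $p_{j,0}$ times its value. By~\eqref{gc}, the sum lies in $V(x)$.

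Conversely, given convex weights $\mu_j$ on the active pieces, set $p_{j,\gamma}=\mu_jz_j^\gamma$ and $s_{j,g}=\mu_jg(z_j)$ for these pieces, and set all other parameters to zero. This choice is admissible, solves~\eqref{ga}--\eqref{gc}, and produces the corresponding convex combination. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thmPairs}]
``Only if.'' Both sets are cones defined by first-order formulas. The kernel is symmetric, and it is closed since $\ip$ is compact. The inclusion is part of Theorem~\ref{thmChain}.

``If.'' The pair $(\{0\},\R^n)$ is realized by $px=0$, $0^Tx=p-1$ with $p\in[0,1]$. Consider any other pair. Apply the finiteness theorem to the intersection of $C$ with each facet of the unit cube. This gives finitely many pieces $(\ell,B,0)$ whose sets $B$ have union $C\cap S$. For each of them, write $U\cap B$ as a finite union of sets
\begin{align}\label{basic}
\{z\in B;\,f(z)=0,\ g_1(z)>0,\dots,g_r(z)>0\}.
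\end{align}
For each set~\eqref{basic} add the piece $(\ell,B',g^2)$, where $g=g_1\cdots g_r$ and
$$
B'=\{z\in B;\,\pm f(z)\ge0,\ g_1(z)\ge0,\dots,g_r(z)\ge0\}.
$$
Notice that~\eqref{basic} equals $\{z\in B';\,g(z)\ne0\}$.

Take the system from Lemma~\ref{lemPieces}. Since $C=-C$, no piece is active outside $C$. At every nonzero point of $C$, a piece with $h=0$ is active. Hence $\Sker=C$. Moreover, $x\in\Sigma$ if and only if some active piece has value at least $1$ at $x$. This means that
\begin{align}\label{memb}
x=tz,\quad z\in B',\quad t\,g(z)^2\ge1
\end{align}
for one of the added pieces, and then $t=\|x\|_\infty$.

If $y\in U\cap S$, then $ty\in\Sigma$ for all large $t$ by~\eqref{memb}, so $y\in\Sunb$. Conversely, let $y\in\Sunb\cap S$ be the direction of a ray $x+\alpha y$ in $\Sigma$. Write $x+\alpha y=t_\alpha z_\alpha$ with $t_\alpha>0$ and $z_\alpha\in S$. Then $t_\alpha=\alpha+O(1)$ and $z_\alpha=y+O(1/\alpha)$. Along some sequence $\alpha\to\infty$, condition~\eqref{memb} holds with the same piece. As $B'$ is closed, $y\in B'$. If $g(y)=0$, then $t_\alpha g(z_\alpha)^2=O(1/\alpha)$, contrary to~\eqref{memb}. So $g(y)\ne0$ and $y\in U$.

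If $U\ne\{0\}$, this proves $\Sigma\ne\emptyset$ and $\Sunb=U$. If $U=\{0\}$, then $\Sigma=\emptyset$ and $C\ne\R^n$. Pick $z^*\in S\setminus C$ and add the piece $(\ell,\{z^*\},1)$ with $\ell(z^*)=1$. Now $V(tz^*)=\{t\}$ for $t\ne0$, and $V$ is unchanged elsewhere. Hence $\Sker=C$ and $\Sigma=\{z^*\}$. \qed
\end{proof}

Membership in $\Sker$ is a linear feasibility problem in $p$. Membership in $\Sunb$ is as hard as the existential theory of the reals, whose class is denoted by $\exists\R$. In particular, it is NP-hard, so the nonlinearity of~\eqref{chain} is not an artifact of our description.

\begin{theorem}\label{thmER}
For rational data, deciding whether $y\in\Sunb$ is $\exists\R$-complete. This remains true for systems with a constant right-hand side, $\Sigma\ne\emptyset$ and $\Sker=\R^n$.
\end{theorem}

\begin{proof}
Theorem~\ref{thmChain} gives an existential formula of polynomial size, namely the disjunction of~\eqref{chain} over $d\le m$. For hardness, we use the $\exists\R$-complete problem of deciding whether quadratic polynomials $f_i(\zeta)=\zeta^TQ_i\zeta+c_i^T\zeta+a_i$ with integer coefficients have a common zero $\zeta\in\R^N$; see~\cite{SchSte2017}. Take unknowns $(\xi,z,t)\in\R\times\R^N\times\R$, parameters $\mu,\nu\in[0,1]$ and $\pi\in[-1,1]^N$, and equations
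\begin{gather*}
(\mu+\nu)\xi=1,\qquad \nu t=0,\qquad \xi\pi-\mu z=0,\\
\pi^TQ_iz+\mu(c_i^Tz+a_i\xi)=0\quad\forall i.
\end{gather*}
The matrix vanishes when all parameters do, so the kernel is the whole space. The point $(1,0,0)$ is a solution for $\nu=1$, $\mu=0$, $\pi=0$. Let $y=(0,0,1)$.

If $y\in\Sunb$, then there is a solution with $t\ne0$. For this solution $\nu=0$, $\mu\xi=1$ and $\pi=\mu z/\xi$, and the last equations read $f_i(z/\xi)=0$. Conversely, let $\zeta$ be a common zero, and put $\xi=\max\{1,\|\zeta\|_\infty\}$. Then $(\xi,\xi\zeta,t)$ is a solution for every $t$, with $\nu=0$, $\mu=1/\xi$ and $\pi=\zeta/\xi$. \qed
\end{proof}

\section{Special cases}\label{sSpec}

\subsection{Systems with an independent right-hand side}

Suppose that no parameter occurs on both sides, so that the system can be written as $A(p)x=b(q)$, $p\in\ip$, $q\in\iq$. By Theorem~\ref{thmPairs}, the kernel alone still says little about $\Sunb$. The missing information is carried by the set
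$$
R=\{y\in\R^n;\,\exists\alpha\ge0:\alpha y\in\Sigma\}.
$$

\begin{proposition}\label{propIndep}
If no parameter occurs on both sides, then
$$
\Sker\cap R\subseteq\Sunb\subseteq\Sker\cap\cl R,
$$
and the two bounds differ by a set of dimension less than $n$. If, moreover, $0\in\Sigma$, then $\Sunb=\Sker$.
\end{proposition}

\begin{proof}
Let $\alpha A(p)y=b(q)$ with $\alpha\ge0$, and let $A(p')y=0$. For $\beta>\alpha$, the point $p''=(\alpha p+(\beta-\alpha)p')/\beta\in\ip$ satisfies $\beta A(p'')y=b(q)$. So $\beta y\in\Sigma$ for all $\beta>\alpha$, which gives the first inclusion. If a ray $x+\alpha y$ lies in $\Sigma$, then $y+x/\alpha\in R$ for $\alpha>0$, whence $y\in\cl R$. Finally, $R$ is semialgebraic, and $R=\R^n$ when $0\in\Sigma$. \qed
\end{proof}

In particular, the exceptional pair in Theorem~\ref{thmPairs} cannot be realized with a constant right-hand side.

\subsection{Systems with rank one parameters}

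We say that $p_k$ is a \emph{rank one parameter} if the matrix $(A^{(k)}\mid b^{(k)})$ has rank at most one. All parameters are of this kind in ordinary interval systems, in Popova's systems of the first class~\cite{Pop2009}, and in the class $\mathcal{C}$ of~\cite{Hla2020}. Here the chain can be replaced by a sign condition.

\begin{proposition}\label{propRank}
Let all parameters be rank one parameters. Then $y\in\Sunb$ if and only if $y\in\Sker$ and there is $x\in\Sigma$ such that
\begin{align}\label{sign}
(A^{(k)}y)^T(A^{(k)}x-b^{(k)})\ge0,\quad k=1,\dots,K.
\end{align}
\end{proposition}

\begin{proof}
``Only if.'' All sufficiently distant points of a ray with direction $y$ satisfy~\eqref{sign}.

``If.'' Let $A(p)x=b(p)$ and $A(p')y=0$. By the rank assumption and~\eqref{sign}, we can write $A^{(k)}x-b^{(k)}=\sigma_ku_k$ and $A^{(k)}y=\tau_ku_k$ with $\sigma_k,\tau_k\ge0$. For $\alpha\ge0$, choose $p''_k$ between $p_k$ and $p'_k$ such that $(\sigma_k+\alpha\tau_k)p''_k=\sigma_kp_k+\alpha\tau_kp'_k$. Then
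$$
A(p'')(x+\alpha y)-b(p'')=A(p)x-b(p)+\alpha A(p')y=0,
$$
so $x+\alpha y\in\Sigma$. \qed
\end{proof}

For an ordinary interval system, \eqref{sign} says that $x_jy_j\ge0$ for every column $j$ that contains an uncertain entry. The proofs of~\cite[Propositions~1 and~2]{Hla2020} split the space into polyhedral cells. They overlook that the cell containing $y$ may contain no solution, and~\eqref{sign} accounts for this possibility.

\subsection{Nondegenerate systems}

Under nondegeneracy, the asymptotes of Theorem~\ref{thmAsym} can be turned into rays in two situations. The second one puts no restriction on the dependencies in the matrix.

\begin{theorem}\label{thmEq}
Let the parametric matrix be nondegenerate, which is true for generic $A^{(0)}$. Suppose that
\begin{enumerate}
\item[(a)] all parameters are rank one parameters, or
\item[(b)] the system reads $A(p)x=b(p)+q$, $p\in\ip$, $q\in\iq$, where the box $\iq\subseteq\R^m$ has nonempty interior.
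\end{enumerate}
Then $\Sunb\setminus\{0\}=\Sker\setminus\{0\}$. In particular, $\Sunb=\Sker$ whenever $\Sigma\ne\emptyset$.
\end{theorem}

\begin{proof}
Let $A(p)y=0$ with $p\in\ip$ and $y\ne0$. We have to find a ray with direction~$y$.

(a) Put $J=\{k\in J(p);\,A^{(k)}y\ne0\}$. By nondegeneracy, there are $x\in\R^n$ and numbers $\eta_k$ such that
$$
A(p)x+\sum_{k\in J}\eta_kA^{(k)}y=b(p).
$$
By the rank assumption, $A^{(k)}x-b^{(k)}=\theta_kA^{(k)}y$ for $k\in J$ and suitable numbers $\theta_k$. Define $p'_k=p_k+\eta_k/(\alpha+\theta_k)$ for $k\in J$, and $p'_k=p_k$ otherwise. For large $\alpha$ we have $p'\in\ip$ and
$$
A(p')(x+\alpha y)-b(p')=A(p)x-b(p)+\sum_{k\in J}\eta_kA^{(k)}y=0.
$$

(b) Apply Theorem~\ref{thmAsym} to the system in which $q$ is fixed at the midpoint $q^c$ of $\iq$. Since $A(p)$ is bounded on $\ip$, we obtain $x$ and $p_\alpha\in\ip$ such that
$$
A(p_\alpha)(x+\alpha y)-b(p_\alpha)=q^c+O(1/\alpha).
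$$
The right-hand side lies in $\iq$ for all large $\alpha$. \qed
\end{proof}

Thus the equality claimed in~\cite[Propositions~1 and~2]{Hla2020} does hold for generic $A^{(0)}$, and for a wider class than the two considered there. For square systems with one parameter, the rank bound in (a) is also necessary for generic equality.

\begin{proposition}
Let $m=n$, $K=1$, $\ip=[-1,1]$, and let $(A^{(1)}\mid b^{(1)})$ have rank at least two. Then $\Sunb=\{0\}\ne\Sker$ for a nonempty open set of pairs $(A^{(0)},b^{(0)})$.
\end{proposition}

\begin{proof}
Choose $w,y$ with $w^TA^{(1)}y\ne0$, and a matrix $A^{(0)}$ of rank $n-1$ with $A^{(0)}y=0$ and $w^TA^{(0)}=0$. Its adjugate is a nonzero multiple of $yw^T$, so $\det A(p)$ has a simple root at $0$. The sign change persists under small perturbations. Hence $\Sker\ne\{0\}$ for an open set of data. It remains to show that $\Sunb=\{0\}$ outside the zero set of a nonzero polynomial in $(A^{(0)},b^{(0)})$.

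Let $A^{(0)}$ be nonsingular, so that $\Sigma\ne\emptyset$. Only finitely many $A(p)$ are singular, and these realizations are unsolvable unless $b^{(0)}$ lies in a finite union of proper affine subspaces. After excluding a semialgebraic set of data with empty interior, $\Sigma$ therefore lies on the rational curve $x(p)=A(p)^{-1}b(p)$. If $\Sigma$ contains a ray with a nonzero direction, then this curve meets a line for infinitely many $p$ and so lies in it. Then $\dot x(0)$ and $\ddot x(0)$ are linearly dependent. Put $r=b^{(1)}-A^{(1)}x(0)$. Differentiation gives
$$
A^{(0)}\dot x(0)=r,\qquad A^{(0)}\ddot x(0)=-2A^{(1)}(A^{(0)})^{-1}r.
$$
Dependence of these two vectors is a system of rational equations in the data, so it suffices to violate it once. Choose $x^0$ with $r=b^{(1)}-A^{(1)}x^0\ne0$. Since $(A^{(1)}\mid r)$ has rank at least two, there is $z$ such that $A^{(1)}z$ is not a multiple of $r$. Now take a nonsingular $A^{(0)}$ with $A^{(0)}z=r$, and put $b^{(0)}=A^{(0)}x^0$. \qed
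\end{proof}

\section{Extensions}\label{sAE}

Let the parameters be divided into universal and existential ones, $p=(p^\forall,p^\exists)$, with index sets $\mathcal{K}^\forall$ and $\mathcal{K}^\exists$; see Popova~\cite{Pop2012}. The \emph{AE solution set} is
$$
\Sae=\{x\in\R^n;\,\forall p^\forall\in\ip^\forall\ \exists p^\exists\in\ip^\exists: A(p)x=b(p)\}.
$$
As in~\cite{Hla2020}, $\Saeunb$ is the set of directions of rays in $\Sae$, and $\Saeker$ is the AE solution set of $A(p)y=0$.

For a vertex $v$ of $\ip^\forall$, let $\Sigma(v)$, $\Sker(v)$ and $\Sstr(v)$ refer to the system in which $p^\forall$ is fixed at $v$. For a given $x$, the set of those $p^\forall$ that admit a suitable $p^\exists$ is convex. Consequently,
\begin{align}\label{vert}
\Sae=\bigcap_v\Sigma(v),\qquad\Saeker=\bigcap_v\Sker(v).
\end{align}
To pass to unbounded directions, we need rays with a common starting point. Our proofs in Section~\ref{sGen} provide one.

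\begin{theorem}\label{thmAeChain}
We have $y\in\Saeunb$ if and only if there is $x\in\R^n$ such that, for every vertex $v$ of $\ip^\forall$, the pair $(x,y)$ has a chain of length at most $\min\{m,|\mathcal{K}^\exists|\}$ in the system with $p^\forall=v$. In particular, $\Saeunb\subseteq\Saeker$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma~\ref{lemChain}(i) and~\eqref{vert}. For necessity, apply Lemma~\ref{lemChain}(ii) at each vertex and take one $\beta$ that is large enough for all of them. \qed
\end{proof}

\begin{theorem}
For generic $A^{(0)}$ and all right-hand sides, $\inter\Saeunb=\inter\Saeker$.
\end{theorem}

\begin{proof}
The constant term of the matrix at a vertex $v$ is a fixed translate of $A^{(0)}$. For generic $A^{(0)}$, Theorem~\ref{thmInt} thus applies at all vertices. By~\eqref{vert}, a nonzero $y\in\inter\Saeker$ then lies in every $\Sstr(v)$. By Lemma~\ref{lemStr}, $\alpha y\in\Sae$ for all large $\alpha$, so $y\in\Saeunb$. The point $y=0$ is treated as in Theorem~\ref{thmInt}, and the opposite inclusion follows from Theorem~\ref{thmAeChain}. \qed
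\end{proof}

\begin{proposition}\label{propAe}
Propositions~\ref{propIndep} and~\ref{propRank} hold for $\Sae$, $\Saeunb$ and $\Saeker$, with their assumptions and condition~\eqref{sign} imposed on the existential parameters only.
\end{proposition}

\begin{proof}
Fix $p^\forall$ and absorb it into the constant terms. The rays constructed in the two proofs consist of the points $\beta y$, $\beta>\alpha$, and of the points $x+\alpha y$, $\alpha\ge0$, respectively. Neither depends on $p^\forall$, so they lie in $\Sae$. The opposite inclusions follow as before, using Theorem~\ref{thmAeChain}. \qed
\end{proof}

\subsection{Parametric tolerable solution set}

If no existential parameter occurs in the matrix, then $\Sae$ is the \emph{tolerable solution set}. When it is nonempty, its unbounded directions coincide with its kernel. This is~\cite[Theorem~7]{Hla2020}, which extends results of~\cite{Pop2015,Sha2005}. We show that no other dependence structure guarantees even the left inclusion of~\eqref{sandwich} for all intervals and constant terms.

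\begin{theorem}
Fix the quantifiers and $A^{(k)},b^{(k)}$ for $k=1,\dots,K$. The following are equivalent:
\begin{enumerate}
\item[(i)] $A^{(k)}=0$ for all $k\in\mathcal{K}^\exists$;
\item[(ii)] $\Saeunb=\Saeker$ for all $\ip$, $A^{(0)}$, $b^{(0)}$ with $\Sae\ne\emptyset$;
\item[(iii)] $\inter\Saeker\subseteq\Saeunb$ for all $\ip$, $A^{(0)}$, $b^{(0)}$ with $\Sae\ne\emptyset$.
\end{enumerate}
Here $\ip$ may have components of zero width.
\end{theorem}

\begin{proof}
Under (i), the existential parameters are rank one parameters and~\eqref{sign} holds trivially for them. So Proposition~\ref{propAe} recovers the known implication from (i) to (ii). Clearly, (ii) implies (iii).

Suppose that $A^{(k)}\ne0$ for some $k\in\mathcal{K}^\exists$. Let $p_k$ range over $[0,1]$, fix all other parameters at $0$, and put $A^{(0)}=0$. Choose $x^0$ such that $b^{(0)}:=A^{(k)}x^0-b^{(k)}\ne0$. The system becomes $p_k(A^{(k)}x-b^{(k)})=b^{(0)}$. Hence $\Saeker=\R^n$ and
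$$
x^0\in\Sae=\{x;\,\exists t\ge1: A^{(k)}x-b^{(k)}=tb^{(0)}\}.
$$
For every $y\in\Saeunb$, the vector $A^{(k)}y$ is thus a nonnegative multiple of $b^{(0)}$. If $A^{(k)}y\ne0$, this cannot hold for both $y$ and $-y$. So (iii) fails. \qed
\end{proof}

\section{Conclusion}

A kernel vector is an unbounded direction exactly when a chain of realizations links it to a solution, and chains of length at most $\min\{m,K\}$ suffice. In general, the unbounded directions can form any semialgebraic subcone of the kernel. For a generic constant term of the matrix, however, they fill its interior, for united and AE solutions alike. For nonempty united solution sets they then fill the whole kernel, provided that the parameters have rank one or the right-hand side contains an independent box with nonempty interior.

Our notion of genericity lets all entries of $A^{(0)}$ vary. It would be useful to know which prescribed patterns of zeros admit the same conclusions. Also, the systems built for Theorem~\ref{thmPairs} are overdetermined, and we leave open which pairs of cones arise from square systems.

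\end{document}
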